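\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\vx}{\overline{x}}
\newcommand{\vy}{\overline{y}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\FCirc}{\mathbf{FCirc}}
\newcommand{\FSAC}{\mathbf{FSAC}}
\newcommand{\AT}{\mathbf{AT}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fatt}{f^{\mathrm{att}}}
\newcommand{\fact}{f^{\mathrm{act}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\est}{est}

\title{Simulating Arithmetic Circuits with the Fewest\\ Average Attention Layers}
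\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many layers an average hard attention encoder needs to evaluate an arithmetic circuit that is part of its input. Ehrmuth and Strieker use $2K$ layers for circuits of depth $K$ with unbounded addition, binary multiplication and $\sign$ gates. We show that $K$ layers of the same kind and dimension suffice, even if the addition gates compute weighted sums, and that $K$ is optimal for such weighted circuits. For unweighted circuits in alternating normal form and $K \ge 3$, the optimal number is exactly $\lceil K/2\rceil+1$, provided that the activation functions may use the same gates as the circuit. The lower bounds are unconditional. They hold over every ring between the rationals and the reals, for every fixed dimension, number of heads and size of the activation circuits.
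\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} with fixed parameters can evaluate a circuit that is described in its input. The standard constructions spend two layers on each level of the circuit, one to fetch the arguments of the gates and one to combine them. \citet{ms23} evaluated threshold circuits of depth $K$ with $2K$ layers, and \citet{ms25} used a looped block of two layers for this task. \citet{es} treated arithmetic circuits and encoders whose activation functions are themselves arithmetic circuits. Their main simulation result (Theorem~4.11) gives an average attention encoder with dimension $9$, six heads and $2K$ layers that evaluates every semi-unbounded circuit of depth $K$ with $\sign$ gates. One layer per level has been reached in more restricted settings. \citet{ito} evaluated Boolean expressions with one iteration per level, and \citet{domunco} simulated a fixed threshold circuit by writing its wiring into attention matrices that grow with the circuit.

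Known lower bounds on the number of layers concern other tasks. \citet{sanford} proved bounds that depend on a conjecture about massively parallel computation, \citet{chen} proved unconditional bounds for decoders of limited precision, and \citet{koz} treated a single layer of unlimited precision. We know of no earlier matching upper and lower bounds for the evaluation of arithmetic circuits.

\paragraph{Main Results}
We halve the number of layers in the theorem of \citet{es}, with the same class of transformers, the same dimension and four heads. The construction also covers \emph{weighted} circuits, whose addition gates compute linear combinations, as is customary in algebraic complexity theory. We then save another factor of almost two on \emph{alternating} circuits, in which no addition gate feeds another one. Every constant-depth family can be put into this form with polynomial overhead and no increase in depth. In both cases we prove that not a single further layer can be saved. For $K\ge3$ and $\Q\subseteq R\subseteq\Real$, the least number of layers is as follows.

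\begin{center}
\begin{tabular}{llccc}
\toprule
circuits of depth $K$ & activations & previously & this paper & Theorems\\
\midrule
weighted, with $\sign$ & $+,\times$ & -- & exactly $K$ & \ref{thm:upper}, \ref{thm:lower}\\
alternating, without $\sign$ & $+,\times$ & $\le 2K$ & exactly $\lceil K/2\rceil+1$ & \ref{thm:upperalt}, \ref{thm:loweralt}\\
alternating, with $\sign$ & $+,\times,\sign$ & $\le 2K$ & exactly $\lceil K/2\rceil+1$ & \ref{thm:upperalt}, \ref{thm:loweralt}\\
unweighted, with $\sign$ & $+,\times$ & $\le 2K$ & $\lceil K/2\rceil+1$ to $K$ & \ref{thm:upper}, \ref{thm:loweralt}\\
\bottomrule
\end{tabular}
\end{center}
We do not close the gap in the last row.

The encoding of circuits, the quadratic scores for matching indices and the recovery of a fan-in from an average are taken from \citet{es}. The lower bounds build on the dimension argument of \citet{ss} for linear circuits, which was developed further by \citet{raz} and \citet{kv}. We apply it to the Jacobian of a transformer. Reaching the exact value for alternating circuits also takes a structural lemma about the first layer and a random placement of the inputs.

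\paragraph{Organization}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:upper} describes the two simulations and Section~\ref{sec:lower} the matching lower bounds. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Throughout, $R$ is an ordered ring that extends $\Q$. The order is total, so that $\sign\colon R\to\{-1,0,1\}$ is defined everywhere. The ring need not be commutative, but rationals commute with all of its elements. For every $z\in R$ we have $1+z^2>|z|$, since the difference is $(|z|-\frac12)^2+\frac34$.

\subsection{Arithmetic Circuits}

Let $B$ be a finite set of functions $R^k\to R$ with arities $k\ge1$. The main cases are $B=\emptyset$ and $B=\{\sign\}$.

\begin{definition}
A \emph{circuit with gates from $B$} is a finite directed acyclic graph with the following kinds of gates.
\begin{itemize}
\item Input and constant gates have fan-in $0$. We call them \emph{sources}.
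\item Addition gates have any positive fan-in.
\item Multiplication gates have fan-in $2$, and a gate for a function in $B$ has its arity as fan-in. We call these gates \emph{bounded}.
\item Output gates have fan-in $1$ and fan-out $0$. There is at least one.
\end{itemize}
The gates are numbered $1,2,\dots$ and identified with their numbers. The edges into a gate of fan-in $k$ are numbered $1,\dots,k$. The \emph{depth} of a gate is the length of a longest path to it from a source. The depth of the circuit is the largest depth of an output gate, and its \emph{size} is its number of gates.
\end{definition}

As in the proofs of \citet{es}, paths from constant gates count towards the depth. We write $\val(g)$ for the value of a gate $g$ on a given input. The class $\FCirc_R[B]$ consists of the functions computed by a single circuit, and $\FSAC^0_R[B]$ of those computed by families of polynomial size and constant depth. An empty $B$ is omitted.

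\begin{definition}
In a \emph{weighted} circuit, each edge $e=(p,g)$ into an addition gate has a weight $w_e\in R$, and $\val(g)=\sum_{e=(p,g)}w_e\val(p)$. All other edges, and all edges of an unweighted circuit, have weight $1$. An unweighted circuit is \emph{alternating} if no edge joins two addition gates.
\end{definition}

Merging consecutive sums gives the following standard normal form.

\begin{lemma}\label{lem:normal}
For every unweighted circuit of size $m$ and depth at most $K$, there is an alternating circuit of size $m^{\BigO(K)}$ and depth at most $K$ that has gates from the same set $B$ and computes the same function.
\end{lemma}

\subsection{Average Attention Transformers}

\begin{definition}
A transformer in $\AT_R[B]$ with dimension $d$, $H$ heads and $L\ge1$ layers consists of an input embedding $\fin\colon R^5\to R^d$ and activation functions $\fact_\ell\colon(R^d)^{H+1}\to R^d$, all in $\FCirc_R[B]$, and of attention functions
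\[\fatt_{\ell,h}(\vx,\vy)=Q_{\ell,h}\vx\cdot Q'_{\ell,h}\vy \qquad\text{with } Q_{\ell,h},Q'_{\ell,h}\in R^{d\times d}.\]
On input $X_1,\dots,X_N$ it computes $Y^0_i=\fin(X_i)$ and
\[Y^\ell_i=\fact_\ell\big(Y^{\ell-1}_i,Z^{\ell,1}_i,\dots,Z^{\ell,H}_i\big).\]
Here $Z^{\ell,h}_i$ is the average of $Y^{\ell-1}_j$ over the positions $j$ that maximize $\fatt_{\ell,h}(Y^{\ell-1}_i,Y^{\ell-1}_j)$. We say that the head \emph{attends} to these positions. The output is $Y^L$.
\end{definition}

In the notation of \citet{es}, the class $\AT_R$ is
\[\mathbf{GT}_R\big(\FCirc_R,\{0\},\FCirc_R,\mathbf{DPA}_R,\mathbf{WS}_R(\mathrm{avg})\big),\]
which is the class used in their Theorem~4.11.

\subsection{Encoding Circuits}

We represent the gate types by the constants
\[t_{out}=0,\quad t_{in}=\tfrac15,\quad t_c=\tfrac25,\quad t_+=\tfrac35,\quad t_\times=\tfrac45,\quad t_{\sign}=1,\]
and by further distinct rationals for other functions in $B$. For each type $\tau$, interpolation gives a polynomial $\chi_\tau$ that is $1$ at $t_\tau$ and $0$ at the other constants. Case distinctions on types are therefore available in $\FCirc_R$. We put $\chi_{src}=\chi_{in}+\chi_c$. The input embedding could convert any other choice of distinct rationals into ours, again by interpolation.

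\begin{definition}
The \emph{encoding} of a circuit together with an input is a sequence of vectors with components $(s,p,i,t,v)$. It contains
\begin{itemize}
\item $(g,0,0,t,\val(g))$ for each source $g$ of type $t$, and
\item $(g,p,i,t,w_e-1)$ for each edge $e=(p,g)$, where $e$ is the $i$-th edge into $g$ and $g$ has type $t$.
\end{itemize}
We call $p$ the \emph{tail} of the edge. The \emph{block} of $g$ is the set of vectors with $s=g$. A transformer \emph{simulates} the circuit if, for every input, the edge into each output gate $g$ ends up with $\val(g)$ in a designated component $v$.
\end{definition}

For unweighted circuits this is exactly the encoding $E_C$ of \citet{es}, in which the last component of an edge is $0$.

\section{Simulating Circuits with Fewer Layers}\label{sec:upper}

In both constructions an edge stores the value of its tail. Every edge that leaves a gate evaluates that gate for itself by attending to its block, so no layer is spent on moving values.

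\subsection{Using One Layer per Level}

The difficulty lies in the $\sign$ gates. The activation functions are polynomials, so a head has to find the argument of the gate and compare it with zero in the same step. All other vectors must lose this comparison, however large their values are. We arrange this by giving each vector its own penalty factor $m$, which dominates the value $z$ that it carries. The edges into output gates, which no gate reads, serve as the zero to compare with.

The input embedding maps $(s,p,i,t,v)$ to
\[\big(i,\ ip,\ ip^2,\ m,\ ms,\ ms^2,\ t,\ v,\ z\big)\in R^9,\]
where $z=\chi_{src}(t)\,v$ and $m=(1-\chi_{out}(t))(2+i)(1+z^2)$. All later vectors have this form, with the original $s,p,i,t$, and they satisfy
\begin{equation}\label{eq:inv}
\begin{aligned}
&m=t=z=0\ \text{ and }\ i=1&&\text{for edges into output gates},\\
&m>\max\{1,i,|z|\}\ \text{ and }\ 0<t\le1&&\text{for all other vectors.}
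\end{aligned}
\end{equation}
There is one head for each of the four linear forms $\kappa(\vy)=y_t,\ y_i,\ y_z,\ -y_z$. Its attention function is
\begin{align*}
\fatt_\kappa(\vx,\vy)&=x_i\big(\kappa(\vy)-y_m(y_s-x_p)^2\big)\\
&=x_i\,\big(\kappa(\vy)-y_{ms^2}\big)+2\,x_{ip}\,y_{ms}-x_{ip^2}\,y_m .
\end{align*}
The second line shows that it is a dot-product. Let $\overline a,\overline b,\overline c^{\,+},\overline c^{\,-}$ be the results of the four heads, in this order. The activation function computes $\sigma=(2a_i-1)\,a_z$ and
\begin{equation}\label{eq:r}
r=\chi_{src}(a_t)\,a_z+\chi_+(a_t)\,\sigma+\chi_\times(a_t)\,(\sigma-b_z)\,b_z+\chi_{\sign}(a_t)\,(c^+_t-c^-_t).
\end{equation}
It then updates the vector according to its own type.
\begin{itemize}
\item The vector of a source stays as it is.
\item An edge into an output gate replaces $v$ by $r$.
\item Any other edge replaces $z$ by $z'=(1+v)\,r$ and multiplies its components $m$, $ms$ and $ms^2$ on the right by $1+z'^2$.
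\end{itemize}

\begin{theorem}\label{thm:upper}
For every $K\ge1$, some transformer in $\AT_R$ with dimension $9$, four heads and $K$ identical layers simulates all weighted circuits of depth at most $K$ with $\sign$ gates. In particular, it simulates all unweighted ones.
\end{theorem}

\begin{example}
Take the circuit of depth $3$ for $\sign(u_1+3u_2)$ with input $(2,-1)$. After the first layer, the edges into the addition gate carry $z=2$ and $z=-3$. In the second layer, the edge into the $\sign$ gate receives $a_i=\frac32$ and $a_z=-\frac12$, so it stores $z=-1$. In the third layer, the output edge attends to itself with the head for $y_z$, and to the edge into the $\sign$ gate with the head for $-y_z$. It obtains $c^+_t-c^-_t=0-1=-1$.
\end{example}

\subsection{Using One Layer for Two Levels}\label{sec:two}

If the activation functions may use the gates from $B$, an edge can look past bounded gates and evaluate them locally. Let $a\ge2$ bound the arities in $B$. For an edge with tail $p$ and a word $\omega$ over $[a]$, we define a gate $p_\omega$ as follows. For the empty word it is $p$. If $p_\omega$ is a bounded gate of fan-in at least $j$, then $p_{\omega j}$ is its $j$-th predecessor. Otherwise $p_{\omega j}$ is undefined.

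Every vector has the components $s,p,i,t,v,1,s^2,i^2$ and a register, initially $0$, for each $p_\omega$ with $1\le|\omega|\le2$. A vector that stores the number of a gate $q$ can \emph{look up} $q$ with $a+1$ heads. Their scores are the dot-products
\[2q\,y_s-y_s^2\qquad\text{and}\qquad 2q\,y_s-y_s^2+2j\,y_i-y_i^2\quad\text{for }j\in[a].\]
The first head attends to the block of $q$. Head $j$ of the others attends only to the $j$-th edge into $q$, if that edge exists.

The current $v$-components determine \emph{estimates} for all gates other than output gates. For a source, $\est_0(q)$ is its value. For any other gate, $\est_0(q)$ is the operation of $q$ applied to the $v$-components of the edges into $q$. Further, let
\[\est_{r+1}(q)=\begin{cases}
f\big(\est_r(q_1),\dots,\est_r(q_k)\big)&\text{if $q$ is bounded,}\\
\est_0(q)&\text{otherwise,}
\end{cases}\]
where $f$ is the operation of $q$ and $q_1,\dots,q_k$ are its predecessors.

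In layer $\ell$, put $r=\min\{\ell-1,2\}$. Every edge looks up all $p_\omega$ with $|\omega|\le r$, fills its registers with the predecessors that it finds, and replaces $v$ by $\est_r(p)$. The vectors of sources do not change.

\begin{theorem}\label{thm:upperalt}
For every finite $B$ and $K\ge1$, some transformer in $\AT_R[B]$ with $\lceil K/2\rceil+1$ layers simulates all alternating circuits of depth at most $K$ with gates from $B$. Its dimension and number of heads depend only on $B$.
\end{theorem}

By Lemma~\ref{lem:normal}, every $\FSAC^0_R[B]$-family of depth $K$ is thus equivalent to one that is simulated in $\lceil K/2\rceil+1$ layers. Theorems~4.7 and~4.10 of \citet{es} use $2K$ layers with the same class of activation functions.

\section{Bounding the Number of Layers from Below}\label{sec:lower}

In this section $\Q\subseteq R\subseteq\Real$, and $T\in\AT_R[\sign]$ has dimension $d$, $H$ heads and $L$ layers. We may run $T$ on real inputs as well. The activation circuits can be much deeper than the circuits being simulated, so comparing degrees gives no bound. We compare the dimensions of certain spaces of polynomials instead. For subspaces $F,F'$ of a real polynomial ring, $FF'$ denotes the span of all products $ff'$ with $f\in F$ and $f'\in F'$.

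\subsection{Freezing a Transformer}

Suppose that the entries of an input sequence of length $N$ are affine functions of a real parameter vector $\xi$. We call $T$ \emph{frozen} on a non-empty open set $U$ if, as $\xi$ ranges over $U$, no evaluation of a $\sign$ gate in $T$ changes its result and no set of attended positions changes. All vectors $Y^\ell_i$ are then polynomials in $\xi$ on $U$. This view of hard attention is also used by \citet{yang} to bound the VC dimension.

\begin{lemma}\label{lem:freeze}
Every non-empty open set of parameters has a non-empty open subset on which $T$ is frozen.
\end{lemma}

In a frozen transformer, $Y^\ell_i=P^\ell_i(\Lambda^\ell_iY^{\ell-1})$ for a fixed linear map $\Lambda^\ell_i$ and a polynomial map $P^\ell_i\colon\Real^{(H+1)d}\to\Real^d$. The Jacobian of $P^\ell_i$, evaluated at $\Lambda^\ell_iY^{\ell-1}(\xi)$, has $c=(H+1)d^2$ entries, each a polynomial in $\xi$.

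Suppose that the results are read at $n$ output positions. Let $J_\ell$ be spanned by $1$ and these entries, where $i$ ranges over all positions if $\ell<L$, and only over the output positions if $\ell=L$. Then
\begin{equation}\label{eq:dim}
\dim J_\ell\le cN+1\quad\text{for }1\le\ell<L,\qquad\dim J_L\le cn+1 .
\end{equation}
We can regard a result $y$ as a function of $Y^\ell$ by composing the polynomial maps of the later layers. Since the maps $\Lambda^\ell_i$ have constant coefficients, the chain rule shows that, for $0\le\ell<L$,
\begin{equation}\label{eq:chain}
\text{every entry of }\frac{\partial y}{\partial Y^\ell}\text{, evaluated at $Y^\ell(\xi)$, lies in }J_LJ_{L-1}\cdots J_{\ell+1}.
\end{equation}
This does not depend on how many positions a head attends to.

\subsection{Using Butterfly Networks}

For $D\ge2$ and $k\ge1$, put $n=D^k$. The \emph{butterfly network} has levels $0,\dots,k$, each a copy of $[D]^k$. A vertex on level $j-1$ is joined to the $D$ vertices on level $j$ that agree with it outside coordinate $j$. Each of the $knD$ edges $e$ has its own variable $w_e$. There is exactly one path from a vertex $v$ on level $0$ to a vertex $u$ on level $k$. Let $A_{u,v}$ be the product of the variables on this path, and let
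\begin{equation}\label{eq:target}
y_u=\sum_v A_{u,v}\,x_v .
\end{equation}
The next lemma is a version of the counting argument of \citet{ss}.

\begin{lemma}\label{lem:count}
Let $F_1,\dots,F_r$ be finite-dimensional spaces of real polynomials, in the $w_e$ and possibly further variables. If all $A_{u,v}$ lie in $F_1\cdots F_r$, then
\[D^k\le 3^{k+r}\prod_{j=1}^r\Big(1+\frac{\dim F_j}{n}\Big).\]
\end{lemma}

A weighted circuit of depth $k+1$ with an encoding of length $\BigO(nD)$ computes \eqref{eq:target}. By \eqref{eq:dim}, each layer but the last contributes a factor $\BigO(D)$ to the product in the lemma, while the last layer contributes only a constant. This leads to the first lower bound.

\begin{theorem}\label{thm:lower}
Let $\Q\subseteq R\subseteq\Real$ and $K\ge1$. A transformer in $\AT_R[\sign]$ that simulates all weighted circuits of depth at most $K$ has at least $K$ layers. This holds already for circuits with only input, addition and output gates.
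\end{theorem}

The proof uses only Lemma~\ref{lem:freeze} and the chain rule to analyse $T$. It therefore also covers arbitrary positional embeddings, attention functions from $\FCirc_R[\sign]$, and leftmost or rightmost attention.

\subsection{Hiding the Inputs}\label{sec:hide}

Replacing each weight by a multiplication gate doubles the depth of the butterfly network. The resulting bound for alternating circuits is $\lceil K/2\rceil$, one less than we want. We gain the missing layer by making the first layer almost useless. In that layer, every position sees only a bounded number of individual inputs and a bounded number of sums that are common to all positions.

\begin{lemma}\label{lem:first}
There is a constant $b$, depending only on $T$, such that for every $M$ and every finite set $\Omega\subseteq\Real^5$ there are
\begin{itemize}
\item a non-empty open set $U\subseteq\Real^M$,
\item a map $G\colon\Real^M\to\Real^b$ whose components are sums of univariate polynomials, and
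\item a set $I(q)\subseteq[M]$ of size at most $b$ for each $q\in[M]\cup\Omega$
\end{itemize}
with the following property. Take any sequence that consists of the input vectors $(j,0,0,t_{in},\xi_j)$ for $j\in[M]$ and some vectors from $\Omega$, and let $T$ be frozen on a subset of $U$. Put $q_i=j$ if position $i$ holds the $j$-th input vector, and let $q_i$ be the vector at position $i$ otherwise. Then
\[Y^1_i=P_i\big(G(\xi),(\xi_j)_{j\in I(q_i)}\big)\]
for a polynomial map $P_i$ of degree at most $b$.
\end{lemma}

The sets $I(q)$ do not depend on which vectors from $\Omega$ are present, so we may choose the wiring after they are fixed.

Let $k$ be odd. Let $X$ and $W$ be the sets of the variables $x_v$ and $w_e$, and put $M=(k+1)nD^2$. For an injection $\varphi\colon X\cup W\to[M]$ we define a circuit $C_\varphi$ with input gates $1,\dots,M$. It reads each variable from the gate that $\varphi$ assigns to it and ignores the other inputs. It has an addition gate $g_u$ for each vertex $u$ on an odd level of the network.
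\begin{itemize}
\item On level $1$, the gate $g_u$ adds the $D$ products $x_v\times w_e$ for the edges $e=(v,u)$.
\item On an odd level $j\ge3$, it adds the $D^2$ products $g_v\times(w_e\times w_{e'})$ for the paths $(e,e')$ to $u$ from a vertex $v$ on level $j-2$.
\end{itemize}
Each gate on level $k$ feeds an output gate. The numbering of the other gates and of the edges does not depend on $\varphi$. The circuit $C_\varphi$ is alternating, has depth $k+2$ and computes \eqref{eq:target}. Its encoding has length $N=\BigO(nD^2)$.

For a random $\varphi$, an expected number of only $\BigO(n)$ positions see both a variable from $X$ and a variable from $W$ in the first layer. That layer then contributes only a constant factor in Lemma~\ref{lem:count}.

\begin{theorem}\label{thm:loweralt}
Let $\Q\subseteq R\subseteq\Real$ and $K\ge3$. A transformer in $\AT_R[\sign]$ that simulates all alternating circuits of depth at most $K$ has at least $\lceil K/2\rceil+1$ layers. This holds already for circuits without $\sign$ gates.
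\end{theorem}

\section{Conclusion}

Average attention encoders need exactly $K$ layers for weighted circuits of depth $K$. For alternating circuits and $K\ge3$ they need exactly $\lceil K/2\rceil+1$, if the activation functions may use $\sign$ whenever the circuit does. No constant increase of the dimension, the number of heads or the activation circuits saves a layer in either case.

For arbitrary unweighted circuits we have only located the optimum between $\lceil K/2\rceil+1$ and $K$. The same interval remains for alternating circuits with $\sign$ gates and polynomial activation functions. Our lower bounds treat linear maps with constant coefficients as free, so they cannot tell one unweighted addition level from two consecutive ones. We do not know whether attention can merge such levels without lengthening the sequence.

\section*{Impact Statement}

These are mathematical results about an idealized model with exact arithmetic. We expect no direct societal effects.

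\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Delete all gates, other than inputs, from which no output is reachable. Let $g$ be an addition gate that has an addition gate as a predecessor. For each gate $p$ that is not an addition gate, let $\mu(p,g)\le m^K$ count the paths from $p$ to $g$ whose inner gates are all addition gates. Then $\val(g)=\sum_p\mu(p,g)\val(p)$.

Simultaneously for all such $g$, replace the edges into $g$ by edges from $\mu(p,g)$ new copies of each $p$. A copy of a bounded gate has the same operation and predecessors as the original. A copy of a source $p$ is a gate $p\times1$, with a new constant gate $1$. The resulting circuit is alternating, computes the same function and has size $m^{\BigO(K)}$. A copy of a bounded gate has the same depth as that gate. A copy of a source has depth $1$, whereas $g$ had depth at least $2$. By induction, the depth of no original gate increases.
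\end{proof}

\subsection*{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $1+z^2>|z|$ and $1+z^2\ge1$, the input embedding establishes \eqref{eq:inv}. An update preserves it, because $m>1$ implies that $m(1+z'^2)$ is at least $m$ and at least $1+z'^2$.

Consider one layer and an edge $\vx$ with tail $p$. The factor $x_i$ is a positive integer, so we may drop it without changing the attended positions. As $p$ is not an output gate, there are three disjoint kinds of vectors $\vy$.
\begin{itemize}
\item A vector in the block of $p$ has score $\kappa(\vy)$.
\item An edge into an output gate has score $1$ in the head for $y_i$ and score $0$ in the other heads. At least one such edge exists.
\item Any other vector has $(y_s-p)^2\ge1$. By \eqref{eq:inv}, its score is at most $\kappa(\vy)-y_m<0$ in all four heads.
\end{itemize}
All vectors in the block of $p$ have the same positive $t$. The head for $y_t$ therefore attends to exactly this block, and $a_t$ is the type of $p$. If $p$ is a source, \eqref{eq:r} gives $r=a_z=\val(p)$.

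Otherwise let $z_1,\dots,z_k$ be the $z$-components of the edges into $p$, in order. Then $a_i=(k+1)/2$ and $a_z=(z_1+\dots+z_k)/k$, so $\sigma=z_1+\dots+z_k$. There are three cases.
\begin{itemize}
\item If $p$ is an addition gate, then $r=z_1+\dots+z_k$.
\item If $p$ is a multiplication gate, its second edge is the only vector with the maximal score $2$ in the head for $y_i$. Hence $b_z=z_2$ and $r=z_1z_2$.
\item Let $p$ be a $\sign$ gate. If $z_1>0$, the head for $y_z$ attends only to the edge into $p$, and the head for $-y_z$ only to the edges into output gates. So $(c^+_t,c^-_t)=(1,0)$. If $z_1<0$, the two heads change roles. If $z_1=0$, they attend to the same positions. In each case $r=c^+_t-c^-_t=\sign(z_1)$.
\end{itemize}

We claim that in layer $\ell$ every edge whose tail $p$ has depth less than $\ell$ obtains $r=\val(p)$. For sources this was shown above. If $p$ is not a source, the edges $e=(q,p)$ have tails of depth less than $\ell-1$. Their $v$-components are never changed, so by induction they hold $z=(1+v)\val(q)=w_e\val(q)$ after layer $\ell-1$. The three cases now give $r=\val(p)$.

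The tail of an edge into an output gate has depth less than $K$. After layer $K$, that edge therefore holds the correct value in $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upperalt}]
We first check that the layers of Section~\ref{sec:two} can be implemented. Up to terms that do not depend on $\vy$, the scores of a look-up are $-(y_s-q)^2$ and $-(y_s-q)^2-(y_i-j)^2$, so the heads attend as stated. The result $\overline h$ of the first head contains the type $h_t$ of $q$. We have $\est_0(q)=h_v$ for a source and $\est_0(q)=(2h_i-1)h_v$ for an addition gate. For a bounded gate, the other heads return the edges into $q$, which give $\est_0(q)$ and the predecessors of $q$.

By induction, all defined $p_\omega$ with $|\omega|\le\min\{\ell,2\}$ are stored after layer $\ell$. The look-ups of the $p_\omega$ with $|\omega|\le r$ determine $\est_r(p)$ through a fixed circuit with gates from $B$, which makes its case distinctions with the polynomials $\chi_\tau$. If $p_\omega$ is undefined, its look-up returns a meaningless vector. Every term in which that vector occurs is multiplied by a vanishing factor $\chi_\tau$ at the last defined gate on the way to $p_\omega$, so it has no effect. The dimension is $8+a+a^2$, and there are $(a+1)(1+a+a^2)$ heads.

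We now prove the following statement by induction on $\ell\ge1$.
\begin{quote}
After layer $\ell$, an edge with tail $p$ holds $v=\val(p)$ if $p$ has depth at most $2\ell-3$, or if $p$ has depth $2\ell-2$ and is not an addition gate.
\end{quote}
For $\ell=1$ this concerns only sources, and it holds. Assume it for $\ell$, and consider the estimates used in layer $\ell+1$.

The estimate $\est_0$ is correct for all gates of depth at most $2\ell-2$. It is also correct for addition gates of depth $2\ell-1$, because in an alternating circuit their predecessors are not addition gates. Hence $\est_1$ is correct for all gates of depth at most $2\ell-1$. It follows that $\est_2$ is correct for these gates and for the bounded gates of depth $2\ell$. This proves the statement for $\ell+1$ if $\ell\ge2$.

For $\ell=1$, the next layer uses $\est_1$. Here $\est_0$ is already correct for all gates of depth at most $1$, since their predecessors are sources. So $\est_1$ is correct for these gates and for the bounded gates of depth $2$, as required.

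For $L=\lceil K/2\rceil+1$ we have $2L-3\ge K-1$. All edges into output gates are therefore correct after layer $L$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Follow the computation step by step, and maintain a non-empty open set on which all values computed so far are polynomials in $\xi$. Each $\sign$ gate and each comparison of two scores asks for the sign of a polynomial. If it is the zero polynomial, the sign is already constant. Otherwise the polynomial is non-zero at some point of the set, and we pass to a neighbourhood of that point on which its sign is constant. There are only finitely many steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The edges between two consecutive levels form $n/D$ disjoint complete bipartite graphs with $D$ vertices on each side. They have $(D!)^{n/D}\ge(D/3)^n$ perfect matchings. Choose one perfect matching for each of the $k$ pairs of levels. The chosen edges form $n$ disjoint paths from level $0$ to level $k$, so the product of their variables is a product of $n$ entries $A_{u,v}$. It therefore lies in $(F_1\cdots F_r)^n=F_1^n\cdots F_r^n$. Different choices give different monomials, which are linearly independent.

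Put $f_j=\dim F_j$. The space $F_j^n$ is spanned by the monomials of degree $n$ in a basis of $F_j$, and the dimension of a product of spaces is at most the product of their dimensions. Thus
\[(D/3)^{kn}\le\prod_{j=1}^r\dim F_j^n\le\prod_{j=1}^r\binom{f_j+n}{n}\le\prod_{j=1}^r\big(3(1+f_j/n)\big)^n .\]
Taking $n$-th roots gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $K\ge2$. Put $k=K-1$. Turn level $0$ of the butterfly network into input gates and the other levels into addition gates with weights $w_e$. Attach an output gate to each vertex on level $k$. This circuit has depth $K$. Its encoding has length $N=2n+knD$ and is affine in the parameters $\xi=(x,w)$.

Freeze $T$ on an open set by Lemma~\ref{lem:freeze}. Its $n$ results are polynomials that agree with \eqref{eq:target} at the rational points of this set, so they are the polynomials $y_u$. Each variable $x_v$ occurs in only one vector of $Y^0$. The entries of all derivatives $\partial Y^0/\partial x_v$ therefore span a space $J_0$ of dimension at most $dn$. By \eqref{eq:chain},
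\[A_{u,v}=\frac{\partial y_u}{\partial x_v}=\frac{\partial y_u}{\partial Y^0}\,\frac{\partial Y^0}{\partial x_v}\in J_L\cdots J_1J_0 .\]
Lemma~\ref{lem:count} and \eqref{eq:dim} now give
\[D^{K-1}\le3^{K+L}\,(1+d)\,(2+c)\,\big(2+c(2+kD)\big)^{L-1}.\]
This holds for every $D\ge2$, while $c$, $d$, $K$ and $L$ are fixed. Hence $L\ge K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
As in Lemma~\ref{lem:freeze}, choose $U$ so that the $\sign$ gates of $\fin$ have constant results on each of the $M$ input vectors. Divide $[M]$ into classes according to these results. If $\fin$ has $g$ such gates, there are at most $3^g$ classes. For $j$ in a class $S$ and $\xi\in U$ we have
\[\fin(j,0,0,t_{in},\xi_j)=E_S(j,\xi_j),\]
where $E_S$ is a polynomial map in two variables. Its degree is at most some $\Delta\ge1$ that depends only on $T$. Let $G$ list the vectors $\sum_{j\in S}E_S(j,\xi_j)$ for all classes $S$, padded with zeros.

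For each $q\in[M]\cup\Omega$ and each head of the first layer, consider the set $Z\subseteq[M]$ of the input vectors to which $q$ gives the highest score \emph{among the input vectors}. Shrink $U$ so that these finitely many sets are all constant on $U$. They do not depend on the rest of the sequence. We claim that every class $S$ satisfies
\[S\subseteq Z\qquad\text{or}\qquad|S\cap Z|\le\Delta+1 .\]

The score of $j\in S$ has the form $\pi(j,\xi_j,\eta)$ for a polynomial $\pi$ of degree at most $\Delta$ in its first argument. Here $\eta=\xi_q$ if $q\in[M]$, and $\eta$ is an unused variable if $q\in\Omega$. Suppose that $|S\cap Z|>\Delta+1$. Then $S\cap Z$ contains $\Delta+1\ge2$ indices different from $q$. For any two of them,
\[\pi(j,\xi_j,\eta)=\pi(j',\xi_{j'},\eta)\]
holds on $U$, and hence as an identity of polynomials. The variables $\xi_j$, $\xi_{j'}$ and $\eta$ are distinct, so both sides equal a polynomial $\rho(\eta)$, which is the same for all these indices. For all real $\zeta$ and $\eta$, the polynomial $\pi(\,\cdot\,,\zeta,\eta)-\rho(\eta)$ thus has $\Delta+1$ roots and vanishes. All members of $S$ therefore have the score $\rho(\eta)$, and $S\subseteq Z$. This proves the claim.

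Let $I(q)$ be the union of the sets $S\cap Z$ with $S\not\subseteq Z$ over all classes and heads, together with $q$ itself if $q\in[M]$. It has at most $3^gH(\Delta+1)+1$ elements.

In a sequence as in the statement, the set of input vectors to which a head attends is either empty or equal to $Z$. The embeddings of the vectors from $\Omega$ do not depend on $\xi$, and the set of attended positions is constant because $T$ is frozen. So the result of each head at position $i$ is an affine function of $G$ and of the embeddings of the inputs in $I(q_i)$. The same is true of $Y^0_i$. Finally, the frozen activation function is a polynomial map whose degree is bounded in terms of $T$. The lemma follows for a sufficiently large $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loweralt}]
Put $k=2\lceil K/2\rceil-3$. This number is odd and positive, and the circuits $C_\varphi$ from Section~\ref{sec:hide} have depth $k+2\le K$. We may assume $L\ge2$, since a layer that changes nothing can be appended to a single layer and the claimed bound is at least $3$. All $\BigO$-terms below refer to $D\to\infty$ with $T$ and $K$ fixed.

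\emph{Choosing the wiring.}
Apply Lemma~\ref{lem:first} with $\Omega$ the set of all edge vectors that occur in some $C_\varphi$. Call a position $i$ of the encoding of $C_\varphi$ \emph{mixed} if $I(q_i)$ meets both $\varphi(X)$ and $\varphi(W)$. Choose $\varphi$ uniformly at random.

There are $nD$ edges whose tail is a variable $x\in X$. For such an edge, $q_i$ is determined by $\varphi(x)$. Given $\varphi(x)$, each $\varphi(w)$ with $w\in W$ is uniform on the other $M-1$ indices. So the edge is mixed with probability at most $b|W|/(M-1)$.

At every other position, $q_i$ is either fixed or determined by $\varphi(w)$ for a single $w\in W$. By the same argument, $I(q_i)$ meets $\varphi(X)$ with probability at most $bn/(M-1)$. As $|W|=knD$, $M=(k+1)nD^2$ and $N=\BigO(nD^2)$, the expected number of mixed positions is at most
\[nD\cdot\frac{b\,knD}{M-1}+N\cdot\frac{bn}{M-1}=\BigO(n).\]
Fix a $\varphi$ with at most this many mixed positions, and identify each variable in $X\cup W$ with the parameter $\xi_j$ assigned to it.

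\emph{Differentiating.}
Freeze $T$ on a subset of $U$. As in the proof of Theorem~\ref{thm:lower}, its results are the polynomials $y_u$. With the maps $P_i$ from Lemma~\ref{lem:first}, the chain rule gives the polynomial identity
\begin{equation}\label{eq:split}
A_{u,v}=\sum_i\frac{\partial y_u}{\partial Y^1_i}\,\frac{\partial P_i}{\partial x_v}
+\bigg(\sum_i\frac{\partial y_u}{\partial Y^1_i}\,\frac{\partial P_i}{\partial G}\bigg)\frac{\partial G}{\partial x_v}.
\end{equation}
Here $\partial P_i/\partial x_v$ is taken with the argument $G$ held fixed. It is zero unless $\varphi(x_v)\in I(q_i)$.

Now substitute $0$ for all variables outside $W$, both in \eqref{eq:split} and in the spaces $J_\ell$. This substitution is an $\Real$-algebra homomorphism. It fixes $A_{u,v}$ and preserves \eqref{eq:dim} and \eqref{eq:chain}.

\emph{Counting dimensions.}
The components of $G$ are sums of univariate polynomials, so $\partial G/\partial x_v$ depended only on $x_v$ and has become a constant vector. The bracket in \eqref{eq:split} has $b$ entries for each $u$ and does not depend on $v$. Let $F'$ be spanned by $1$ and these $bn$ entries. Then $F'$ contains the second summand of \eqref{eq:split} for all $u$ and $v$.

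Let $F$ be spanned by $1$ and the entries of all $\partial P_i/\partial x_v$. A mixed position contributes at most $bd$ non-zero entries. A position for which $I(q_i)$ misses $\varphi(X)$ contributes none. If $I(q_i)$ misses $\varphi(W)$, the entries have become polynomials of degree at most $b$ in the $b$ components of $G$. Since $G$ is common to all positions, these entries lie in a single space of dimension at most $\binom{2b}{b}$. Hence $\dim F=\BigO(n)$.

By \eqref{eq:chain}, the first summand of \eqref{eq:split} lies in $J_L\cdots J_2F$. All our spaces contain $1$, so
\[A_{u,v}\in J_L\cdots J_2\,F\,F'\qquad\text{for all }u,v.\]
The spaces $J_L$, $F$ and $F'$ have dimension $\BigO(n)$. The remaining $L-2$ spaces have dimension $\BigO(nD^2)$. Lemma~\ref{lem:count} gives $D^k=\BigO(D^{2(L-2)})$, and therefore
\[2\lceil K/2\rceil-3=k\le2L-4 .\]
Since $L$ is an integer, $L\ge\lceil K/2\rceil+1$.
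\end{proof}

\end{document}
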